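# The Trade-off Between Adaptation Time and Privacy in Shared Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional TDMA (p-TDMA) was proposed by Kadloor, Kiyavash and Venkitasubramaniam as a scheduler that buys privacy by adapting slowly to its users' rates. We ask how much privacy adaptation must cost, as measured by an attacker's long-run mean square error in estimating a user's job counts. For Poisson traffic it costs nothing: p-TDMA is exactly as private as TDMA for every adaptation period. For stationary traffic with finite variance, p-TDMA leaks at most the *persistent* part of the counts, such as the phase of a periodic source. Every throughput-optimal policy leaks on some periodically modulated traffic, and we determine the optimal trade-off up to a polynomial factor. Suppose that the persistent part has no spectrum below angular frequency $\Omega>0$, and that the expected backlog must never exceed $B$ when $M$ users send Poisson traffic of total rate at most $\rho\in(1/M,1)$. Over all causal policies, the least worst-case leakage to a coalition of the other users is then
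$$\exp\Big(-\frac{\Omega B}{\rho-1/M}+O(\log B)\Big).$$
For p-TDMA it is at least of order $1/B$. The optimal exponent is attained by giving each user a secret time offset, which does not change the long-run mean delay under Poisson traffic. We also characterize how fast the leakage of a single policy can decay with $\Omega$.

## I. Introduction

When users share a processor, each can learn about the others from the completion times of its own jobs. Time-division multiple access (TDMA) closes this side channel by fixing the schedule in advance. It is stable, however, only if each of the $M$ users sends at a rate below $1/M$. A scheduler that supports all feasible rates, without being told them, has to react to the traffic, and its reaction can be observed.

Kadloor, Kiyavash and Venkitasubramaniam [1] proposed two such schedulers. *Accumulate and serve* releases jobs in batches, once every $T$ time units. *Proportional TDMA* assigns slots at random in proportion to the users' empirical rates, which it updates every $L$ time units. In their model an attacker, Bob, estimates the number of jobs that a Poisson user, Alice, issues in each clock period of length $c$. They show that these policies let Bob remove at most a fraction $c/T$ and $c/L$, respectively, of his prior mean square error. They describe p-TDMA as trading adaptation time for privacy, and suggest that both policies remain private for more general traffic.

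We ask whether this trade-off is real. *Must a scheduler that adapts quickly give up privacy, and if so, how much?* The answer depends on a property of the traffic that the Poisson model lacks. A brief look at a Poisson stream says nothing about its distant future. A brief look at a periodic stream reveals its phase, which stays useful forever.

Our contributions are as follows.

1. *An analysis of the two policies for stationary traffic.* For every $L$, p-TDMA leaks at most the part of the counts that can be inferred from the arbitrarily remote future. Its leakage is therefore exactly zero for Poisson and finite-state Markov-modulated Poisson traffic. On periodically modulated Poisson traffic it can leak a fraction of order $1/L$. Accumulate and serve reveals a suitable periodic source completely, however large $T$ is.

2. *A policy whose leakage is exponentially small in its adaptation time.* Offset p-TDMA starts counting each user's jobs at a secret random time in $[0,\tau]$. If the persistent part has no spectrum below $\Omega$, a suitable offset distribution keeps the leakage below $1/\cosh^2(\Omega\tau/2)$.

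3. *Converses for all causal policies.* No throughput-optimal policy matches the privacy of TDMA on all stationary traffic. At a given peak backlog, offset p-TDMA has the optimal exponent. For nondecreasing $\psi\ge0$, a single throughput-optimal policy can have leakage $O(e^{-\psi(\Omega)})$ for all $\Omega\ge1$ if and only if $\int_1^\infty\psi(\Omega)\Omega^{-2}d\Omega<\infty$.

## II. Related Works

The model and the two policies come from [1]. Kadloor and Kiyavash [2] bound the privacy of work-conserving policies. Gong and Kiyavash [3] study deterministic work-conserving policies under mutual information, and Gong, Kiyavash and Venkitasubramaniam [4] bound the equivocation under accumulate and serve. These works assume Poisson or Bernoulli traffic. Beams, Kannan and Angel [5] give strong isolation to those clients that opt in.

Chen et al. [6] recover the phase of a periodic task through a fixed-priority scheduler, and Yoon et al. [7] randomize real-time schedules against such inference. Askarov, Zhang and Myers [8] obtain sublinear total timing leakage by changing a schedule rarely. Freund, Lykouris and Weng [9] use a peak-queue criterion to measure the cost of learning in queues, without privacy. We know of no earlier converse that relates privacy to adaptation time.

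Several of our tools are classical. That a vanishing information rate exposes only the tail of a process is a quantitative form of Pinsker's disjointness theorem (see [10]). We prove the version we need by the change of measure of Russo and Zou [11]. Our offset distribution is the Dolph–Chebyshev window [12] in the continuous form of van der Maas [13]. The integral condition on $\psi$ is that of Paley and Wiener [14] and Ingham [15]. What is new is that these limits on linear filters govern all schedulers, including nonlinear and randomized ones.

Section III gives the model, and Section IV analyzes the policies of [1]. Section V introduces offset p-TDMA, and Section VI proves its optimality. The longer proofs are in the appendices.

## III. System Model and Definitions

A processor of unit speed serves $M\ge2$ users and is empty at time $0$. A *policy* $\mathcal P$ is any causal, possibly randomized, rule for serving them. It may idle, preempt, or withhold finished jobs. It is not told the law of the traffic.

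Alice issues unit jobs at the positive points of a stationary point process $A$ on $\mathbb R$. We write $A(s,t]$ for the number of points in $(s,t]$. The process has rate in $(0,1)$, satisfies $\mathbf E A(0,1]^2<\infty$, and is independent of the randomness of the scheduler and the attacker. Fix a clock period $c>0$ and put
$$X(t)=A(t-c,t],\qquad X_k=X(kc),\qquad \mathcal E_{\rm Max}=\operatorname{Var}X(0).$$
We assume $\mathcal E_{\rm Max}>0$.

Bob controls the other $M-1$ users. He knows the policy and the law of $A$. He chooses the times and sizes of his jobs, possibly at random and adaptively, and observes their departures over all time. His view is denoted by $Y$.

### A. Measuring leakage

The *leakage* is the fraction of the prior error that Bob can remove:
$$\ell(\mathcal P,A)=\max_{\text{Alice's label}}\ \limsup_{N\to\infty}\ \sup_{\text{attacks}}\ \frac1{N\mathcal E_{\rm Max}}\sum_{k=1}^N\operatorname{Var}\big(\mathbf E[X_k\mid Y]\big).$$
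His error per clock period, which is the privacy metric of [1], is $(1-\ell)\mathcal E_{\rm Max}$. TDMA has $\ell=0$.

In [1], Bob's average rate is limited. Our upper bounds on $\ell$ need no such limit. Our attacks issue a finite total amount of work, so their long-run rate is zero.

### B. The persistent part of the traffic

Let $\mathcal F_s$ be generated by the points of $A$ after time $s$, and let $\mathcal T=\bigcap_s\mathcal F_s$. The *persistent part* of the counts is
$$Z(t)=\mathbf E[X(t)\mid\mathcal T].$$
This process is stationary and mean-square continuous. Let $\sigma$ be the spectral measure of $Z-\mathbf EZ$, in angular frequency. Its total mass is $\operatorname{Var}Z(0)\le\mathcal E_{\rm Max}$.

For $\Omega>0$, let $\mathcal C_\Omega$ be the class of traffic with $\sigma((-\Omega,\Omega))=0$, and define
$$\ell_{\mathcal P}(\Omega)=\sup_{A\in\mathcal C_\Omega}\ell(\mathcal P,A).$$

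The spectrum of the traffic itself is not restricted. For Poisson traffic, and for Poisson traffic modulated by an irreducible finite Markov chain, $\mathcal T$ is trivial and $\sigma=0$.

Another example is a Poisson process with intensity $r(\omega t+\phi)$, where $r$ is bounded and $2\pi$-periodic and the phase $\phi$ is uniform. Here $Z(t)=\mathbf E[\mathbf E[X(t)\mid\phi]\mid\mathcal T]$, so $\sigma$ lives on the nonzero multiples of $\omega$, and $A\in\mathcal C_\omega$. We call this traffic *sinusoidal* when $r(x)=\lambda+a\cos x$ with $|a|\le\lambda$.

### C. Measuring adaptation

As in [1], performance is evaluated with honest users who send independent Poisson streams of unit jobs, at rates $\lambda_1,\dots,\lambda_M\ge0$. Let $Q(t)$ be the number of jobs in the system. A policy is *throughput optimal* if $\mathbf EQ(t)/t\to0$ whenever $\sum_i\lambda_i<1$.

For $\rho\in(1/M,1)$, the *peak backlog* is
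$$B_\rho(\mathcal P)=\sup\Big\{\mathbf EQ(t):\ t\ge0,\ \sum_i\lambda_i\le\rho\Big\}.$$
Throughout we write $d=\rho-1/M$. A user of rate $\rho$ who is left with a TDMA share accumulates jobs at rate $d$. So $B_\rho/d$ is a notion of adaptation time that makes sense for every policy.

## IV. The Two Known Policies on General Traffic

### A. Accumulate and serve can offer no privacy

This policy serves the batches in order. Within a batch it serves user 1 first, then user 2, and so on.

**Theorem IV.1.** *Let Alice issue one job every $\alpha>1$ time units, with a uniform phase. If $\alpha/T$ is irrational and $c/\alpha$ is not an integer, then accumulate and serve has $\ell=1$.*

*Proof.* Let Alice be user 1. Bob, as user 2, issues one job of size $2^{-m}$ in the $m$th accumulate period. Batch $m$ starts at the later of $mT$ and his previous departure, so his next departure tells him the size of Alice's batch. He thus learns
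$$A(0,mT]=\lfloor(mT+\zeta)/\alpha\rfloor\quad\text{for all } m,$$
where $\zeta\in[0,\alpha)$ is her phase. The numbers $mT\bmod\alpha$ are dense, so these counts determine $\zeta$, and hence every $X_k$. The condition on $c/\alpha$ only ensures that $\mathcal E_{\rm Max}>0$. ∎

The size of any one batch takes only two values, so it carries at most one bit about the phase. Uncertainty within each batch is therefore not enough for privacy. Such sources belong to $\mathcal C_\Omega$ when $\alpha\le2\pi/\Omega$, so $\ell_{\mathcal P}(\Omega)=1$ for every $T$ and every $\Omega<2\pi$.

### B. p-TDMA leaks only the persistent part

The empirical rates in p-TDMA are computed over the whole past. This is what makes them converge in the delay analysis of [1]. A formal definition is the case $\tau=0$ of Section V-A.

**Theorem IV.2.** *Consider p-TDMA with any integer $L\ge1$.*

*(a) For every $A$, $\ \ell\le\operatorname{Var}Z(0)/\mathcal E_{\rm Max}$. In particular, $\ell=0$ for Poisson traffic.*

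*(b) For every $\Omega>0$, $\ \ell_{\mathcal P}(\Omega)\ge\kappa/L$, where $\kappa>0$ depends only on $M,c,\Omega$.*

*Proof.* Part (a) is Theorem V.1 with $\tau=0$. Part (b) is proved in Appendix E. ∎

Two remarks follow.

- For Poisson traffic, part (a) improves the guarantee $\mathcal E_{\rm Max}(1-c/L)_+$ of [1] to $\mathcal E_{\rm Max}$. No privacy is gained by taking $L>1$.
- By Theorem V.2 below, a peak backlog of at most $B$ forces $L\le(B+1)/d$. The worst-case leakage of p-TDMA on $\mathcal C_\Omega$ is therefore at least of order $1/B$.

## V. A Provably Secure Adaptive Policy

### A. Offset p-TDMA

The parameters are integers $\tau\ge0$ and $L\ge1$, and a probability measure $p$ on $[0,\tau]$. Time is divided into unit slots.

1. At time $0$, draw independent secret offsets $U_1,\dots,U_M$ from $p$.
2. Assign the slots that start before time $\tau+L$ to the users cyclically.
3. For $n\ge L$, let $w_i(n)$ be the work issued by user $i$ in $(U_i,\ U_i+L\lfloor n/L\rfloor]$. Assign the slot that starts at $\tau+n$ to user $i$ with probability proportional to $w_i(n)$, using fresh randomness. If all weights vanish, assign it uniformly.

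A slot serves, in order of arrival, the work that its owner issued by the start of the slot. Unused time is not given to anyone else. The policy is causal because $U_i\le\tau$.

The users need separate offsets, because Bob can measure his own by sending a burst and timing the response.

### B. Analysis

Write $\hat p(\omega)=\int e^{i\omega u}p(du)$.

**Theorem V.1.** *For every $A$, offset p-TDMA satisfies*
$$\ell\le\frac1{\mathcal E_{\rm Max}}\int|\hat p(\omega)|^2\,\sigma(d\omega).$$

*Proof.* See Appendix A. ∎

**Theorem V.2.** *For every $\rho\in(1/M,1)$, offset p-TDMA satisfies*
$$d(\tau+L)-1\le B_\rho\le d(\tau+L)+C_0,$$
*where $C_0$ depends only on $M$ and $\rho$. In particular, it is throughput optimal. For positive Poisson rates with sum below $1$, its long-run mean delay equals that of p-TDMA.*

*Proof.* See Appendix B. ∎

It remains to choose $p$. Run a stationary Markov chain on $\{0,1\}$ that flips at rate $\Omega/2$. Condition it to be in the same state at times $0$ and $\tau$. Let $p_{\Omega,\tau}$ be the law of the time it spends in state $1$ during $[0,\tau]$.

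**Corollary V.3.** *With $p=p_{\Omega,\tau}$, offset p-TDMA has $\ell_{\mathcal P}(\Omega)\le1/\cosh^2(\Omega\tau/2)$.*

*Proof.* Let $U$ be the occupation time before conditioning, and let $E$ be the conditioning event. By the Feynman–Kac formula,
$$\mathbf E\big[e^{i\omega(U-\tau/2)};E\big]=\tfrac12e^{-\Omega\tau/2}\operatorname{tr}\exp\left(\frac\tau2\begin{pmatrix}i\omega&\Omega\\ \Omega&-i\omega\end{pmatrix}\right)=e^{-\Omega\tau/2}\cosh\Big(\frac\tau2\sqrt{\Omega^2-\omega^2}\Big).$$
Divide by the value at $\omega=0$. For $|\omega|\ge\Omega$ the last hyperbolic cosine is an ordinary cosine, so $|\hat p(\omega)|\le1/\cosh(\Omega\tau/2)$. Now apply Theorem V.1. ∎

For example, if $\tau$ is at least twice the longest period $2\pi/\Omega$, the leakage is below $1.4\times10^{-5}$. This holds for all traffic in $\mathcal C_\Omega$, all clock periods and all attacks.

## VI. The Optimal Trade-off

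We first show that throughput optimality always has a price.

**Theorem VI.1.** *Let $\mathcal P$ be any throughput-optimal policy.*

*(a) For all but countably many $\omega>0$, some sinusoidal traffic of frequency $\omega$ has $\ell>0$.*

*(b) Some periodic on–off Poisson traffic has $\ell\ge\kappa$, where $\kappa>0$ depends only on $M$ and $c$. Its period may depend on $\mathcal P$.*

Part (b) shows that a restriction such as $A\in\mathcal C_\Omega$ is needed if slower adaptation is to drive the worst-case leakage to zero. Under that restriction, we have our main result.

**Theorem VI.2.** *Fix $M\ge2$, $\rho\in(1/M,1)$, $c>0$ and $\Omega>0$. There are constants $C$ and $B_0$, depending only on these, such that for all $B\ge B_0$,*
$$\frac1{CB^{14}}\exp\Big(-\frac{\Omega B}{\rho-1/M}\Big)\ \le\ \inf_{\mathcal P:\,B_\rho(\mathcal P)\le B}\ell_{\mathcal P}(\Omega)\ \le\ C\exp\Big(-\frac{\Omega B}{\rho-1/M}\Big).$$
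*The upper bound is achieved by offset p-TDMA with $L=1$. The lower bound holds even if the traffic is restricted to be sinusoidal.*

That policy is tuned to $\Omega$. The last theorem describes what one policy can do for all $\Omega$ at once.

**Theorem VI.3.** *Fix $M$ and $c$, and let $\psi:[1,\infty)\to[0,\infty)$ be nondecreasing. There is a throughput-optimal policy with $\sup_{\Omega\ge1}e^{\psi(\Omega)}\ell_{\mathcal P}(\Omega)<\infty$ if and only if*
$$\int_1^\infty\frac{\psi(\Omega)}{\Omega^2}\,d\Omega<\infty.$$

*Proof of Theorems VI.1–VI.3.* The attack is constructed in Appendix C, and the theorems are deduced in Appendix D. ∎

Some remarks on these results follow.

- The converses use a weak attacker. He sends ordinary Poisson traffic until a fixed time $\tau$, counts the departures of one user, and then stops.
- The reason for the exponent is the following. To keep the backlog below $B$, the service given by time $\tau\approx B/d$ must depend on the rates. Its first-order response to the traffic is a filter supported on $[0,\tau]$ that passes frequency zero. Up to factors polynomial in $\tau$, such a filter cannot attenuate all frequencies above $\Omega$ by more than $e^{\Omega\tau/2}$. The response to a perturbation of finite size is analytic in that size, which prevents the nonlinear terms from cancelling this effect.
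- By Theorem VI.3, leakage $O(e^{-\Omega/\log^2\Omega})$ as $\Omega\to\infty$ is attainable by one policy, while $O(e^{-\Omega/\log\Omega})$ is not.

## VII. Concluding Remarks

The trade-off between adaptation time and privacy is absent for Poisson traffic and unavoidable for traffic with a persistent part. When that part has a spectral gap, the best leakage is exponentially small in the adaptation time, and a small change to p-TDMA attains the exact exponent.

The guarantees concern job counts at given times, for traffic whose law Bob already knows and which does not react to its own delays. They do not say that Alice's rate is hidden. We have not determined the correct polynomial factor in Theorem VI.2, nor the exponent when the persistent spectrum is confined to a set other than $\{|\omega|\ge\Omega\}$.

## Appendix A. Proof of Theorem V.1

Throughout, $\|\cdot\|$ is the $L^2$ norm and information is in nats. Let $U$ be Alice's offset, and put $A'(s,t]=A(s+U,t+U]$. By stationarity, $A'$ has the law of $A$ and is independent of $U$. Primes denote objects built from $A'$.

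Let $R$ consist of Bob's private randomness and the offsets of his users. Let $O_n$ be the owner of the slot that starts at $\tau+n$. Bob's jobs and departures up to time $\tau+n$ are functions of $R$ and the earlier owners, and hence so are the weights of his users. It suffices to bound the leakage of the larger view $\tilde Y=(R,O_L,O_{L+1},\dots)$.

Alice enters the law of $O_n$ only through $a_n=A'(0,L\lfloor n/L\rfloor]$. Therefore $U$ is independent of $(A',\tilde Y)$. Since $X_k=X'(kc-U)$,
$$\mathbf E[X_k\mid\tilde Y]=\int\mathbf E[X'(kc-u)\mid\tilde Y]\,p(du).\tag{1}$$

For a multiple $K$ of $L$, put $D=A'(0,K]$ and $W=(R,D,O_L,\dots,O_K)$.

**Lemma A.1.** *$I(A';W)=O(K^{1/3}\log^2(K+1))$, with an absolute constant.*

*Proof.* Let $\eta=K^{-1/3}$. If $a_n>0$, let $\hat a_n$ be the largest number $e^{j\eta}$, $j=0,1,\dots$, not exceeding $a_n$. Otherwise let $\hat a_n=0$.

The sequence $\hat a=(\hat a_n)_{L\le n\le K}$ is nondecreasing. Given $D$, it is determined by the times at which it first reaches each of at most $1+\eta^{-1}\log(1+D)$ levels. Since $\mathbf ED\le K$, Jensen's inequality gives
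$$H(D,\hat a)\le1+\log(K+1)+\big(1+\eta^{-1}\log(K+1)\big)\log(K+1).$$

Compare the conditional law of $O_n$ with the law obtained by replacing $a_n$ with $\hat a_n$. They coincide if $a_n=0$ or if all other weights vanish. Otherwise they agree given that the slot is not Alice's, and the log-odds that it is hers differ by at most $\eta$. The second derivative of $\log(1+e^x)$ is at most $1/4$, so their relative entropy is at most $\eta^2/8$.

The comparison law is a function of $R$, $\hat a$ and the earlier owners. Hence
$$I(A';O_n\mid R,D,\hat a,O_L,\dots,O_{n-1})\le\eta^2/8.$$
Since $R$ is independent of $A'$, the chain rule gives $I(A';W)\le H(D,\hat a)+K\eta^2/8$. ∎

**Lemma A.2.** *Uniformly over attacks and over $u\in[0,\tau]$,*
$$\frac1N\sum_{k=1}^N\big\|\mathbf E[X'(kc-u)-Z'(kc-u)\mid\tilde Y]\big\|^2\to0.$$

*Proof.* Fix integers $J,m\ge1$. Let $K$ be the least multiple of $L$ that is at least $(N+m)c$. Put $t_k=kc-u$, $X^J=\min(X',J)$, and
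$$\xi_k=X^J(t_k)-\mathbf E\big[X^J(t_k)\mid\mathcal F'_{t_k+(m-1)c}\big].$$
By stationarity, $\|X'(t_k)-Z'(t_k)-\xi_k\|$ is at most
$$e(J,m)=2\|X'(0)-X^J(0)\|+\big\|\mathbf E[X^J(0)\mid\mathcal F'_{(m-1)c}]-\mathbf E[X^J(0)\mid\mathcal T']\big\|.$$
By reverse martingale convergence, this can be made arbitrarily small by choosing first $J$ and then $m$.

For $n>K$, the count $a_n$ is a function of $D$ and $\mathcal F'_K$. The later owners are therefore conditionally independent of $A'$ given $(W,\mathcal F'_K)$. Thus
$$\|\mathbf E[\xi_k\mid\tilde Y]\|\le\|g_k\|,\qquad\text{where } g_k=\mathbf E[\xi_k\mid W,\mathcal F'_K].$$

Let $k$ range over one residue class modulo $m$ in $\{1,\dots,N\}$, and set
$$f=\sum_k\big(b_k\xi_k-J^2b_k^2/8\big),\qquad b_k=4g_k/J^2.$$
This is a bounded function of $(A',W)$.

Suppose for the moment that $W$ is replaced by an independent copy, and condition on that copy. The $\sigma$-field $\mathcal F'_{t_k+(m-1)c}$ determines all the coefficients $b_j$, as well as $\xi_{k+m},\xi_{k+2m},\dots$. Given it, $\xi_k$ has mean zero and lies in an interval of length $J$. Applying Hoeffding's lemma repeatedly, starting from the smallest $k$, gives $\mathbf Ee^f\le1$ under this product law.

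The Donsker–Varadhan inequality now gives $\mathbf Ef\le I(A';W)$ under the true law. Under that law, $\mathbf Ef=(2/J^2)\sum_k\|g_k\|^2$. Summing over the residue classes,
$$\sum_{k=1}^N\|g_k\|^2\le\tfrac12mJ^2I(A';W)=o(N)$$
by Lemma A.1. The upper limit of the average in the lemma is thus at most $e(J,m)^2$. ∎

To finish, write $X'=Z'+(X'-Z')$ in (1). Conditional expectation is a contraction, so the centered contribution of $Z'$ has norm at most
$$\Big\|\int\big(Z'(kc-u)-\mathbf EZ'\big)\,p(du)\Big\|=\Big(\int|\hat p|^2d\sigma\Big)^{1/2}.$$
By Minkowski's inequality and Lemma A.2, the contribution of $X'-Z'$ tends to zero in root mean square over $k\le N$, uniformly over attacks. ∎

## Appendix B. Proof of Theorem V.2

A user who is alone at rate $\rho$ receives at most $(\tau+L)/M+1$ slots by time $\tau+L$. This gives the lower bound.

For the upper bound we use Kingman's inequality [16]: a random walk started at zero, whose steps have mean $-\delta<0$ and variance $v$, has expected supremum at most $v/(2\delta)$.

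Fix a user $i$ with $\lambda_i>0$ and arrival process $A_i$. Let $o(n)$ indicate that the user owns the slot starting at $n$. Let $q(n)$ count the user's jobs left waiting when that slot starts. Then $q(0)=0$ and
$$q(n)=\big(q(n-1)+A_i(n-1,n]-o(n)\big)_+.\tag{2}$$
For $n\le t<n+1$, the user has $q(n-1)+A_i(n-1,t]$ jobs in the system. So it suffices to bound $\mathbf Eq(n)$.

*The cyclic phase.* For $n<\tau+L$, equation (2) gives
$$q(n)\le1+\max_{0\le s\le n}\big(A_i(n-s,n]-s/M\big).$$
Put $\epsilon=d/(2M)$. We claim that the expected maximum is at most $\beta_in+1/(2\epsilon)$, with $\beta_i$ as follows.

- If $\lambda_i\le1/M-\epsilon$, take $\beta_i=0$ and apply Kingman's inequality.
- If $\lambda_i\ge1/M+\epsilon$, take $\beta_i=\lambda_i-1/M$. Subtract the endpoint of the walk and apply the inequality to the negated, reversed walk.
- Otherwise take $\beta_i=\epsilon$, by comparison with the rate $1/M+\epsilon$.

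In every case $\beta_i\le\lambda_i$. If some user is in the second case, then $\sum_i\beta_i\le\rho-1/M=d$. If none is, then $\sum_i\beta_i\le M\epsilon\le d$. The total expected backlog in this phase is therefore at most $d(\tau+L)$ plus a constant.

*The proportional phase.* Put $\theta=\rho^{1/3}$ and $\mu=\lambda_i/\theta<1$. For $n\ge L$ write $n'=L\lfloor n/L\rfloor$, so that $n'\ge n/2$. Call $n$ *bad* unless
$$w_i(n)\ge\theta\lambda_in'\quad\text{and}\quad\sum_jw_j(n)\le\theta^2n'.$$
If $n$ is not bad, user $i$ owns the slot with probability at least $\mu$. By the Poisson Chernoff bounds, there is $\gamma=\gamma(\rho)>0$ such that
$$\Pr(n\text{ bad})\le e^{-(1-\theta)^2\lambda_in/4}+e^{-\gamma n}.$$

Realize $o(\tau+n)$ by comparing the ownership probability with an independent uniform variable $V_n$. Then
$$o(\tau+n)\ge\mathbf 1\{V_n<\mu\}-\mathbf 1\{V_n<\mu,\ n\text{ bad}\}.$$
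By (2) and Kingman's inequality, $\mathbf Eq$ exceeds its value at the end of the cyclic phase by at most
$$\frac{\lambda_i+\mu}{2(\mu-\lambda_i)}+\mu\sum_n\Pr(n\text{ bad})\le\frac{1+\theta}{2(1-\theta)}+\frac4{\theta(1-\theta)^2}+\frac1\gamma.$$
This depends only on $\rho$, which proves the upper bound.

*Long-run delay.* Let $\mu_*=\lambda_i/\sum_j\lambda_j$, and choose $\lambda_i<\mu_-<\mu_*<\mu_+<1$. Let $\Lambda$ count the cyclic slots together with the slots whose ownership probability is outside $[\mu_-,\mu_+]$. Chernoff bounds give $\mathbf E\Lambda<\infty$.

Let $q_\pm$ solve (2) with the same arrivals and with service indicators $\mathbf 1\{V_n<\mu_\pm\}$, using additional uniform variables in the cyclic phase. Then $q_+-\Lambda\le q\le q_-+\Lambda$. After the last exceptional slot, $q$ and $q_+$ each reach zero almost surely, and from then on $q_+\le q\le q_-$.

By dominated convergence, every limit point of $\mathbf Eq(n)$ lies between the stationary means of $q_+$ and $q_-$. These means are continuous in $\mu_\pm$. Letting $\mu_\pm\to\mu_*$ shows that $\mathbf Eq(n)$ has a limit that does not depend on $(\tau,p,L)$. Little's law completes the proof. ∎

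## Appendix C. An Attack on an Arbitrary Policy

Put $\chi(\omega)=2\sin(\omega c/2)/\omega$, so that $|\chi|\le\chi(0)=c$. Call $\omega>0$ *generic* if $\omega c/2\pi$ is irrational. All the traffic used below has intensity at most $2$ and rate below $1$, so $\mathcal E_{\rm Max}\le c+c^2$.

**Lemma C.1.** *Let Alice be Poisson with intensity $r(\omega t+\phi)$, where $\omega$ is generic, and let $r_1=\frac1{2\pi}\int_0^{2\pi}r(x)e^{-ix}dx$. Let $S$ be a bounded, nonconstant real statistic that Bob observes by a fixed time. Then*
$$\ell\,\mathcal E_{\rm Max}\ge\frac{2\,\big|r_1\,\chi(\omega)\,\mathbf E[Se^{-i\phi}]\big|^2}{\operatorname{Var}S}.$$

*Proof.* For large $k$, causality makes $X_k$ and $S$ independent given $\phi$. Hence $\operatorname{Cov}(X_k,S)=\Gamma(k\omega c)$, where
$$\Gamma(x)=\operatorname{Cov}\Big(\int_{-c}^0r(\omega s+x+\phi)\,ds,\ S\Big).$$
The function $\Gamma$ is real, continuous and $2\pi$-periodic. Its Fourier coefficients of order $\pm1$ have modulus $|r_1\chi(\omega)\mathbf E[Se^{-i\phi}]|$.

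By Cauchy–Schwarz, $\operatorname{Var}(\mathbf E[X_k\mid Y])\ge\Gamma(k\omega c)^2/\operatorname{Var}S$. Average over $k$, using the equidistribution of $k\omega c$ modulo $2\pi$, and apply Bessel's inequality. ∎

Fix $\rho\in(1/M,1)$ and real numbers $\tau,\Delta\ge1$. Say that a policy *adapts by time $\tau$ with margin $\Delta$* if each user, when alone at Poisson rate $\rho$, completes at least $\tau/M+\Delta$ jobs by time $\tau$ in expectation. Equivalently, $\mathbf EQ(\tau)\le d\tau-\Delta$ in each of these $M$ situations.

**Lemma C.2.** *For such a policy there are a label for Alice, an attack consisting of Poisson streams on $(0,\tau]$, and a statistic $S\in[0,\tau]$ observed by time $\tau$, with the following property. If $F(\lambda)$ is the mean of $S$ when Alice is Poisson with rate $\lambda$, then*
$$F(0)-F(\rho)\ge\Delta/M.$$

*Proof.* If all users send at rate $\rho$, some user $j$ completes at most $\tau/M$ jobs by time $\tau$ in expectation. Let $S$ count the jobs of user $j$ completed by then.

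Start with $j$ alone, and switch the other users on one at a time. The mean of $S$ falls by at least $\Delta$ in total, so one step lowers it by at least $\Delta/M$. Let Alice be the user switched on at that step. Bob reproduces the other streams until time $\tau$. ∎

For a function $h$ on $[0,\tau]$, write $\hat h(\omega)=\int_0^\tau h(s)e^{i\omega s}ds$.

**Lemma C.3.** *For such a policy there is a real function $h$ on $[0,\tau]$, with $|h|\le\tau$ and $|\hat h(0)|\ge1/(2M)$, such that the following holds. For every generic $\omega$ with $\hat h(\omega)\ne0$, some sinusoidal traffic of frequency $\omega$ has*
$$\ell\ge\frac{|\hat h(\omega)\chi(\omega)|^2}{32M^4(c+c^2)\,\tau^{10}\,n^4},\qquad n=\Big\lceil2\log_2\frac{120M\tau^3}{|\hat h(\omega)|}\Big\rceil.\tag{3}$$

*Proof.* Use the attack of Lemma C.2. Let $g\in[0,\tau]$ be the conditional mean of $S$ given Alice's arrival times in $(0,\tau]$. If she is Poisson with a deterministic intensity $\nu(s)$, then
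$$\mathbf E_\nu S=e^{-\int_0^\tau\nu}\sum_{j\ge0}\frac1{j!}\int_{(0,\tau]^j}g(s_1,\dots,s_j)\prod_{l=1}^j\nu(s_l)\,ds.\tag{4}$$
Differentiate term by term at $\nu\equiv\lambda$, in a bounded direction $v$. The derivative is $\int_0^\tau h_\lambda v$, where
$$h_\lambda(s)=\mathbf E_\lambda[g(A\cup\{s\})-g(A)],\qquad|h_\lambda|\le\tau.$$
In particular, $F'(\lambda)=\hat h_\lambda(0)$ and $|F'|\le\tau^2$.

Put $a_0=1/(2M\tau^2)<\rho$. Then $F(a_0)-F(\rho)\ge1/(2M)$. By the mean value theorem, some $\lambda\in(a_0,\rho)$ has $|F'(\lambda)|\ge1/(2M)$. Fix this $\lambda$ and let $h=h_\lambda$.

Now take $\nu(s)=\lambda+a\cos(\omega s+\phi)$, which is a valid intensity for real $|a|\le a_0$. Put $G(a)=\mathbf E[Se^{-i\phi}]$. By (4), $G$ extends to an entire function of $a$, with
$$|G(a)|\le\tau e^{2\tau|a|},\qquad G'(0)=\hat h(\omega)/2.$$
Let $\Psi(z)=zG(a_0z)$. Then $\Psi''(0)=a_0\hat h(\omega)$. Since $4a_0\tau\le1$, we also have $|\Psi|\le6\tau$ on $|z|\le2$.

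Let $P$ be the Taylor polynomial of $\Psi$ of degree $n$. By Cauchy's estimates, $|P-\Psi|\le6\tau2^{-n}$ on $[-1,1]$. Apply Bernstein's inequality twice to the trigonometric polynomial $P(\sin x)$, whose second derivative at $0$ is $P''(0)$. This gives
$$a_0|\hat h(\omega)|\le n^2\Big(\max_{[-1,1]}|\Psi|+6\tau2^{-n}\Big).$$
Since $n^22^{-n}\le5\cdot2^{-n/2}$, the choice of $n$ makes $6\tau n^22^{-n}\le a_0|\hat h(\omega)|/2$. Hence some real $a$ with $|a|\le a_0$ satisfies
$$|aG(a)|\ge\frac{a_0^2\,|\hat h(\omega)|}{2n^2}.$$
Lemma C.1, with $r_1=a/2$ and $\operatorname{Var}S\le\tau^2/4$, now gives (3). ∎

## Appendix D. Proofs of Theorems VI.1–VI.3

### A. Theorem VI.1

Take $\rho=3/4$, so that $d\ge1/4$. A throughput-optimal policy adapts by time $\tau$ with margin $\tau/8$ for every sufficiently large $\tau$. Fix such a $\tau\ge8$.

The function $\hat h\chi$ of Lemma C.3 is entire and is nonzero at the origin. It therefore has at most countably many zeros, and (3) gives part (a).

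For part (b), use the attack of Lemma C.2. Let $r=\rho$ on $[0,\pi)$ and $r=0$ on $[\pi,2\pi)$, so that $|r_1|=\rho/\pi$. Let $\omega\to0$ through generic values. With probability tending to one, the intensity is constant on $(0,\tau]$. Hence
$$|\mathbf E[Se^{-i\phi}]|\to\frac{F(0)-F(\rho)}\pi\ge\frac\tau{8\pi M}.$$
Also $\chi(\omega)\to c$ and $\operatorname{Var}S\le\tau^2/4$. By Lemma C.1,
$$\liminf\ell\ge\frac{9c}{128\pi^4M^2(1+c)}.$$
∎

### B. Theorem VI.2

For the upper bound, take $L=1$, $\tau=\lfloor(B-C_0)/d\rfloor-1$ and $p=p_{\Omega,\tau}$. Theorem V.2 gives $B_\rho\le B$. Corollary V.3 gives $\ell_{\mathcal P}(\Omega)\le4e^{-\Omega\tau}\le Ce^{-\Omega B/d}$.

For the lower bound, a policy with $B_\rho\le B$ adapts by time $\tau=(B+1)/d$ with margin $1$. Take $h$ from Lemma C.3, and put
$$f(z)=e^{-iz\tau/2}\hat h(z)\chi(z),\qquad b=(\tau+c)/2,\qquad\epsilon=\sup_{\omega\ge\Omega}|f(\omega)|.$$
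Then $f$ is the Fourier transform of a real integrable function on $[-b,b]$. In particular, $|f|\le\epsilon$ at all real $\omega$ with $|\omega|\ge\Omega$.

Let $f_e(z)=(f(z)+f(-z))/2$. Since $f_e$ is even, the function
$$\Phi(w)=f_e\big(\sqrt{w^2+\Omega^2}\big)$$
is entire. It has exponential type at most $b$ and is bounded by $\epsilon$ on the real line. Any such function satisfies $|\Phi(iy)|\le\epsilon e^{b|y|}$ [17, Theorem 6.2.4]. Taking $y=\Omega$ gives
$$\frac c{2M}\le|f(0)|\le\epsilon e^{b\Omega}.$$

By continuity, some generic $\omega\ge\Omega$ satisfies
$$|\hat h(\omega)\chi(\omega)|\ge\frac c{4M}e^{-\Omega(\tau+c)/2}.$$
Since $|\chi|\le c$, the integer $n$ in (3) is $O(\tau)$ at this frequency. Hence (3) gives sinusoidal traffic in $\mathcal C_\Omega$ whose leakage is at least a constant times $\tau^{-14}e^{-\Omega\tau}$. Substitute $\tau=(B+1)/d$. ∎

### C. Theorem VI.3

*Necessity.* Fix $\tau$ and $h$ as in the proof of Theorem VI.1. Since $|\hat h|\le\tau^2$ and $|\chi|\le c$, the integer $n$ in (3) satisfies $n^4\le C/|\hat h(\omega)\chi(\omega)|$, with $C$ independent of $\omega$. Thus, for some $\kappa>0$,
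$$\ell_{\mathcal P}(\omega)\ge\kappa|\hat h(\omega)\chi(\omega)|^3\quad\text{for almost every }\omega>0.$$
It follows that $\psi(\omega)\le C'+3\big|\log|\hat h(\omega)\chi(\omega)|\big|$ for almost every $\omega\ge1$.

The Paley–Wiener theorem [14, Theorem XII] states that, if $k$ is a nonzero $L^2$ function vanishing on a half-line, then $\big|\log|\hat k(\omega)|\big|/(1+\omega^2)$ is integrable. It applies to $\hat k=\hat h\chi$ and gives the integral condition.

*Sufficiency.* We use the construction of [15]. For $j\ge1$ let $\Omega_j=\inf\{\Omega\ge1:\psi(\Omega)\ge j\}$, omitting those $j$ for which the set is empty. Then
$$\sum_j\frac1{\Omega_j}=\int_1^\infty\frac{\#\{j:\Omega_j<\Omega\}}{\Omega^2}\,d\Omega\le\int_1^\infty\frac{\psi(\Omega)}{\Omega^2}\,d\Omega<\infty.$$
Let $p$ be the law of a sum of independent variables, the $j$th uniform on $[0,2e/\Omega_j]$. It is supported on $[0,\tau]$ for some integer $\tau$.

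If $|\omega|\ge\Omega$ and $j\le\psi(\Omega)$, the $j$th factor of $\hat p(\omega)$ has modulus at most $\Omega_j/(e|\omega|)\le1/e$. Hence $|\hat p(\omega)|^2\le e^{1-\psi(\Omega)}$ for $|\omega|\ge\Omega$. Theorems V.1 and V.2 complete the proof. ∎

## Appendix E. Proof of Theorem IV.2(b)

Let Alice have intensity $\frac12+\frac12\cos(\omega t+\phi)$. One of Bob's users issues $2L$ unit jobs at time $1/2$, and the others stay silent. This user has work for every slot that starts at $1,\dots,2L-1$.

Let $S$ count his departures in $(L,2L]$, and put $n=A(0,L]$. Given $n$, the variable $S$ is binomial with parameters $L$ and $2L/(2L+n)$. Given $\phi$, the variable $n$ is Poisson with mean
$$m=L/2+\beta\cos(\omega L/2+\phi)\in[0,L],\qquad\beta=\sin(\omega L/2)/\omega.$$

Write $\mathbf E[S\mid\phi]=H(m)$. By Jensen's inequality,
$$H'(m)=-\mathbf E\Big[\frac{2L^2}{(2L+n)(2L+n+1)}\,\Big|\,\phi\Big]\le-\frac{2L^2}{(2L+m+1)^2}\le-\frac18.$$
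So $H(m)+m/8$ is nonincreasing. Taking its covariance with $m$ gives $|\mathbf E[Se^{-i\phi}]|\ge|\beta|/16$.

The map $n\mapsto2L^2/(2L+n)$ is $\frac12$-Lipschitz. Therefore
$$\operatorname{Var}S\le L/4+\operatorname{Var}(n)/4=3L/8+\beta^2/8.$$

Fix a compact interval of positive length in $[\Omega,\infty)$ on which $\chi$ does not vanish. For all large $L$, it contains a generic $\omega$ with $|\sin(\omega L/2)|\ge1/2$. Lemma C.1 then gives $\ell\ge\kappa/L$.

For each of the finitely many remaining $L$, Theorems V.2 and VI.1(a) give $\ell_{\mathcal P}(\Omega)>0$. Decreasing $\kappa$ covers these values. ∎
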